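# The Limits of Oblivious Graph Cut Moves for Truncated Linear and Truncated Quadratic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider how far the multiplicative bounds 2+√2 and O(√M) of Kumar, Veksler and Torr can be lowered by designing other moves. We allow any *st*-MINCUT move that represents the unary potentials exactly, replaces each label distance by an upper bound that is exact at the current labeling, and is chosen without reading the unary potentials or the weights. We ask for bounds that hold from every initial labeling.

For the truncated linear metric with truncation factor M > 1, the best such bound is an explicit number β(M), which tends to 2+√2. Going below it on n variables requires $2^{\Omega(n)}$ moves or a graph with $2^{\Omega(\sqrt n)}$ vertices. For the truncated quadratic semi-metric with M ≥ 2, the best bound lies between √M − 1 and √M + 4. The lower bounds use no complexity assumption.

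The upper bounds are attained by a corrected form of Range Expansion. A correction is necessary: for M > 2 and a suitable initial labeling, the algorithm as published stops at positive energy on an instance whose optimum is zero.

**Keywords:** truncated convex models, move making algorithms, range moves, multiplicative bounds, lower bounds

## 1. Introduction

A move making algorithm minimizes the energy of a random field by repeatedly solving a simpler problem around its current labeling. The designer chooses which labels each variable is offered, how they are encoded in a graph, and how the pairwise potentials are overestimated. For the truncated linear metric, successive designs lowered the stated multiplicative bound from 2M (Boykov et al., 2001) to 4 (Gupta and Tardos, 2000) and then to 2+√2 (Kumar, Veksler and Torr, 2011, henceforth KVT).

Many designs remain. The offered labels need not form an interval. They could be ordered differently for different variables, or repeated. Every pair could have its own overestimate, and auxiliary vertices could be shared across the graph. We show that none of these choices lowers the constant 2+√2, even with exponentially many moves, provided the moves are *oblivious* and *tight* (§3.3).

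For M > 1, let K be the least positive integer with K(K+1) ≥ 2M(M−1), and define

$$\beta(M)=2+\frac{4K(M-1)}{K(K+1)+2M(M-1)}. \tag{1}$$

For example, β(2) = 14/5, β(3) = 3 and β(10) ≈ 3.293. We always have β(M) < 2+√2, and β(M) → 2+√2 as M → ∞.

Our main result is that β(M) is a lower bound for all oblivious algorithms that make at most $2^{cn}$ tight moves on graphs with at most $2^{c\sqrt n}$ vertices (Theorem 3). It applies to randomized and adaptive algorithms started from the all-zero labeling. The same method gives √M − 1 for the truncated quadratic semi-metric.

A matching upper bound cannot be taken from KVT, because their algorithm, as printed, has no finite bound (Theorem 1). After a small change to the graph, range moves achieve β(M) and √M + 4 respectively (Theorem 2). The longer proofs are in the appendices.

## 2. Related Work

Three lines of work are closest to ours.

- **Range moves.** Gupta and Tardos (2000), KVT and Veksler (2012) offer an interval of labels in each move, building on the chain encoding of Ishikawa (2003). Hartley and Ajanthan (2018) enlarge the set of active variables and extend the convex part of the potential linearly. Our quadratic move also uses an overestimate of linear growth, with a smaller slope.
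- **Rounding.** Chekuri et al. (2005) obtain 2+√2 and O(√M) by rounding a linear programming (LP) relaxation over random intervals. Kumar (2014) and Kumar and Dokania (2016) construct moves whose bounds match those of specified rounding procedures. These results analyze particular families of moves, whereas ours quantifies over the families.
- **Hardness.** For the Potts model, the LP has integrality gap tending to 2 (Kleinberg and Tardos, 2002). This gives hardness below 2 under the Unique Games Conjecture (Manokaran et al., 2008), of which a proof has been announced (OpenAI, 2026). Both of our models contain the Potts model. We know of no larger published lower bound for them that applies beyond a specified algorithm or rounding procedure.

| | Stated by KVT | Corrected moves | Lower bound for oblivious tight moves |
|---|---|---|---|
| Truncated linear, M > 1 | 2+√2 | β(M) | β(M) |
| Truncated quadratic, M ≥ 2 | O(√M) | √M + 4 | √M − 1 |

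*Table 1: Multiplicative bounds. The last column assumes the limits on the number and size of moves in Theorem 3.*

Our proof borrows two ideas from the study of convex relaxations. The first is to defeat a small formulation by planting an instance at random (Chan et al., 2016). The second is that conditioning on a few variables makes most pairs nearly independent (Barak et al., 2011; Raghavendra and Tan, 2012).

## 3. Preliminaries

### 3.1 Random Field

There are n variables and h labels 0, …, h−1. The energy of a labeling f is Q(f) = U(f) + P(f), where

$$U(f)=\sum_a\theta_a(f(a)),\qquad P(f)=\sum_{a<b}w_{ab}\,\rho(f(a),f(b)).$$

The unary potentials θ and the weights w are non-negative, and ρ(i,j) = min{d(i−j), M}. Here d(x) = |x| in the *linear* case and d(x) = x² in the *quadratic* case. We assume M > 1, so distinct labels are at distance at least 1. The all-zero labeling is denoted by **0**.

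A function g of two integers, with values in [0,∞], is *submodular* if

$$g(s,t')+g(s',t)\ \ge\ g(s,t)+g(s',t')\qquad\text{whenever } s\le s',\ t\le t'.$$

### 3.2 Multiplicative Bounds

Let $f^*$ be an optimal labeling. An algorithm has multiplicative bound α if its output has expected energy at most $\alpha Q(f^*)$, for every instance and every initial labeling.

In the linear case, intervals of length ℓ will pay the factor $\sigma_\ell$ on small label differences and the factor $\tau_\ell$ on large ones. The weight λ balances the two:

$$\sigma_\ell=2+\frac{2(M-1)}{\ell},\qquad \tau_\ell=2+\frac{\ell-1}{M},\qquad \lambda=\frac{K(K+1)}{K(K+1)+2M(M-1)}\in(0,1).$$

The function $\lambda\sigma_\ell+(1-\lambda)\tau_\ell$ is convex in ℓ. Substitution shows that it equals β = β(M) at both ℓ = K and ℓ = K+1. Hence

$$\lambda\sigma_\ell+(1-\lambda)\tau_\ell\ \ge\ \beta\qquad\text{for every integer }\ell\ge1. \tag{2}$$

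The definition of K also gives $\sigma_K\ge\tau_K$ and $\sigma_{K+1}\le\tau_{K+1}$.

### 3.3 Cut Moves

Consider a directed graph with a source and a sink, in which some edges are marked as having infinite capacity. We identify a cut with its source side S, and call it *finite* if no marked edge leaves S.

**Definition 1:** A *cut move* is such a graph together with, for every finite cut S, a labeling $f_S$ and numbers $g_{ab}(S)\ge\rho(f_S(a),f_S(b))$. For every (θ,w), the unmarked edges must admit finite non-negative capacities under which each finite cut costs

$$\hat Q(S)=\sum_a\theta_a(f_S(a))+\sum_{a<b}w_{ab}\,g_{ab}(S) \tag{3}$$

plus a constant independent of S. The move returns $f_S$ for a minimum cut S. Its *size* is its number of vertices. It is *tight at f* if some S has $f_S=f$ and $g_{ab}(S)=\rho(f(a),f(b))$ for all pairs.

A move that is tight at the current labeling cannot increase the energy.

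**Definition 2:** An algorithm is *oblivious* if its only access to (θ,w) is to apply cut moves and observe the returned labelings and their energies. It may know n, h, ρ and which weights are nonzero. It may choose its moves adaptively, at random, and with unlimited computation.

Examples are αβ-swap, α-expansion on a metric, Range Swap and Range Expansion. When the current labeling is **0**, all of their moves are tight at **0**.

## 4. Why Change Range Expansion?

In the graph of KVT (their §6.1), a variable has a state meaning "keep the current label" only when that label is outside the interval. Suppose two neighbors have labels y and y+1, and the interval, of length L, ends at y. Their distance is 1. By KVT's Property 9, however, the graph charges

$$d(L)-1+M \tag{4}$$

per unit weight for leaving them unchanged.

The proof of KVT's Lemma 3 overlooks this charge. In their expression (22) it applies Property 6 to every pair that keeps its labels, although that property requires both labels to be outside the interval. The minimum cut can avoid the charge by making a harmful change. The whole move is then rejected, together with its useful changes.

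**Theorem 1:** Let M > 2 and L ≥ 1, in either the linear or the quadratic case. There is an instance with 4L variables, 4L+1 labels and optimum 0 that has a labeling of energy 2L at which Range Expansion, as specified by KVT with interval length L, terminates (Proof in Appendix A).

Thus KVT's Theorems 2 and 3 fail for the printed graph when the initial labeling is arbitrary. We make no claim about their software.

## 5. The Corrected Algorithm

### 5.1 Graph Construction

We give every variable a separate state ∗ for keeping its label, whether or not that label is in the interval. Fix a convex function $\bar d$, a slope γ and a length L as follows.

- In the linear case, $\bar d(x)=|x|$, γ = 1 and L = K+1.
- In the quadratic case, γ = √M + 1, $\bar d(x)=\max\{|x|,\ \gamma|x|-\sqrt M\}$ and L = ⌈M⌉.

Let f be the current labeling. There is one move for each label l. Its states are ordered as ∗ < l < l+1 < … < min{l+L−1, h−1}. Each state has the unary cost of the label it represents. A pair (a,b) is charged $w_{ab}$ times

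$$g(*,*)=\rho(f(a),f(b)),\qquad g(i,*)=g(*,i)=M+\gamma(i-l),\qquad g(i,j)=\bar d(i-j).$$

### 5.2 Properties of the Graph

**Property 1:** The function g never underestimates ρ, and it is exact when both states are ∗. In the quadratic case this uses $x^2\le\gamma x-\sqrt M$ for 1 ≤ x ≤ √M, and $\gamma x-\sqrt M\ge M$ for x ≥ √M.

**Property 2:** The function g is submodular. It suffices to check squares of consecutive states. On squares that avoid ∗, the inequality is the convexity of $\bar d$. When ∗ occurs in one coordinate, it says that the increments of $\bar d$ are at most γ. When ∗ occurs in both, it says 2M ≥ ρ(f(a),f(b)).

Schlesinger and Flach (2006) represent any sum of unary terms and submodular pairwise terms on ordered states as a cut function, up to a constant. Our moves are therefore cut moves that are tight at f.

### 5.3 Multiplicative Bounds

We average over intervals as Gupta and Tardos and KVT do. For integers Δ ≥ 0 and ℓ ≥ 1, put Δ′ = min{Δ,ℓ} and

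$$C_\ell(\Delta)=\frac{(\ell-\Delta')\,\bar d(\Delta)+\Delta'\,(2M+\gamma(\ell-1))}{\ell}.$$

**Lemma 1:** Let G be the largest decrease in energy obtained from f by one of the h moves. For every integer 1 ≤ ℓ ≤ L,

$$Q(f)\le U(f^*)+\sum_{a<b}w_{ab}\,C_\ell(|f^*(a)-f^*(b)|)+hG$$

(Proof in Appendix B).

**Theorem 2:** If no corrected move lowers the energy of f, then $Q(f)\le U(f^*)+\alpha P(f^*)$. Here α = β(M) in the linear case and α = √M + 4 in the quadratic case.

**Proof:** We have $\bar d(\Delta)\le\gamma\Delta$ and Δ′(2ℓ−1−Δ′) ≤ ℓ(ℓ−1). Therefore, in both cases,

$$C_\ell(\Delta)\le\frac{\Delta'\,\big(2M+\gamma(2\ell-1-\Delta')\big)}{\ell}\le 2M+\gamma(\ell-1). \tag{5}$$

In the linear case, (5) gives $C_\ell(\Delta)\le\sigma_\ell\Delta$ and $C_\ell(\Delta)\le\tau_\ell M$. By §3.2, some mixture of ℓ = K and ℓ = K+1 gives $\sigma_\ell$ and $\tau_\ell$ the same mean. That mean is β, because (2) is an equality at both lengths. The mean of $C_\ell(\Delta)$ is thus at most β·min{Δ,M}. Averaging Lemma 1 with G = 0 proves the claim.

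In the quadratic case take ℓ = ⌈M⌉. Directly, $C_\ell(0)=0$ and $C_\ell(1)\le3+\gamma=\sqrt M+4$. For Δ ≥ 2, (5) gives $C_\ell(\Delta)\le(2+2\gamma)\Delta\le(\sqrt M+2)\Delta^2$. It also gives $C_\ell(\Delta)\le(\sqrt M+3)M$. Lemma 1 again applies. ∎

By the same argument, taking the best move shrinks any excess over the bound by a factor of at least 1/h of its value.

## 6. The Lower Bound

We first show that every cut move arranges the states of each variable in a chain. We then reduce a lower bound against exponentially many moves to an inequality about two chains.

### 6.1 Properties of Cut Moves

**Definition 3:** A *pair system* consists of two finite sets of integers, called states, a label for each state, and a submodular function g(s,t) that is at least the distance ρ between the labels of s and t.

**Lemma 2:** In a cut move of size N, each variable a has a state $\pi_a(S)\in\{0,\dots,N\}$ that determines $f_S(a)$. These can be chosen so that, for all a ≠ b,

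$$\bar g_{ab}(s,t)=\min\{g_{ab}(S):\ \pi_a(S)=s,\ \pi_b(S)=t\}$$

defines a pair system. Here $g_{ba}=g_{ab}$, and an empty minimum is ∞ (Proof in Appendix C).

### 6.2 Instance Construction

The variables will be divided into m classes x ∈ [m] = {1, …, m}. Class x prefers the label z(x) = ⌈M⌉ + x, which is at distance M from label 0. We take h = ⌈M⌉ + m + 1. For A ⊆ [m], let $z_A(x)=z(x)$ if x ∈ A, and $z_A(x)=0$ otherwise. Thus A is the set of classes that move away from label 0.

A *template* is a symmetric function W: [m]² → [0,∞) with zero diagonal. Its *value* is

$$v(W)=\frac1{m^2}\sum_{x,y}W(x,y)\,\rho(z(x),z(y)).$$

**Definition 4:** Fix 0 < η < 1. An *A-selection* in a pair system consists of states $s_x,t_x$ for each x ∈ [m], both with label $z_A(x)$, such that $g(s_x,t_x)\le\eta$. The template W is *(r,η)-blocking* if, for every A and every A-selection in every pair system,

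$$\frac1{m^2}\sum_{x,y}W(x,y)\,g(s_x,t_y)\ \ge\ r\,\frac{|A|}{m}. \tag{6}$$

We use the convention 0·∞ = 0.

**Observation 1:** In an A-selection, if $z_A(x)\ne z_A(y)$ and $s_x<s_y$, then $t_x<t_y$.

**Proof:** The labels differ, so $t_x\ne t_y$. If $t_x>t_y$, submodularity gives $2\eta\ge g(s_x,t_y)+g(s_y,t_x)\ge2$, a contradiction. ∎

Given an (r,η)-blocking template, a number 0 < r′ < r and an assignment of classes X ∈ [m]ⁿ, we define the instance 𝓘(X) as follows.

- The unary potentials are $\theta_a(0)=r'/n$ and $\theta_a(z(X_a))=0$. Every other label costs r.
- If $X_a\ne X_b$, then $w_{ab}=W(X_a,X_b)/\binom n2$.
- If $X_a=X_b$, then $w_{ab}=r/\eta$.

In every such instance Q(**0**) = r′.

**Lemma 3:** There is a constant c > 0, depending only on m, r and r′, such that the following holds for all large n. Fix at most $2^{cn}$ cut moves, each of size at most $2^{c\sqrt n}$, and draw X uniformly. With probability at least $1-2^{-cn}$, every finite cut S of every one of these moves with $f_S\ne\mathbf 0$ satisfies $\hat Q(S)>r'$ on 𝓘(X) (Proof in Appendix D).

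### 6.3 Multiplicative Bounds

Write x ∼ y if x − y ≡ ±1 (mod m).

**Lemma 4:** In the linear case, let 0 < ε < 1 and let m be sufficiently large. The template

$$W(x,y)=\frac{\lambda m}{2}\,\mathbf 1[x\sim y]+\frac{1-\lambda}{M}\qquad(x\ne y)$$

has value at most 1 + M/m and is (β−2ε, ε/m²)-blocking (Proof in Appendix E).

**Lemma 5:** In the quadratic case, let M ≥ 2, let q = ⌈√M⌉ + 1, and let m be a multiple of q. The template

$$W(x,y)=\frac m2\,\mathbf 1[x\sim y]+\frac1m\qquad(x\ne y)$$

has value at most 1 + 2M/m and is (1 + (M−1)/q, 1/2)-blocking (Proof in Appendix F).

**Theorem 3:** In the linear case, let M > 1 and α < β(M). In the quadratic case, let M ≥ 2 and α = √M − 1. There are a number of labels h and a constant c > 0 such that the following holds for all large n.

Consider an oblivious algorithm started at **0** that makes at most $2^{cn}$ moves, each of size at most $2^{c\sqrt n}$. Suppose its moves are tight at **0** for as long as all earlier moves have returned **0**. Then there is an instance with n variables and $Q(\mathbf 0)>\alpha Q(f^*)$ on which every move returns **0**, with probability at least $1-2^{1-cn}$ over the algorithm's random choices.

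**Proof:** Since q < √M + 2, we have 1 + (M−1)/q > √M − 1. In either case, Lemma 4 or Lemma 5 therefore provides an (r,η)-blocking template and numbers 0 < r′ < r and v′ > v(W) with r′ > αv′.

Draw X uniformly. The energy of the labeling $a\mapsto z(X_a)$ has mean v(W), and it changes by O(1/n) when one coordinate of X changes. By the bounded differences inequality (McDiarmid, 1989), it exceeds v′ with probability $2^{-\Omega(n)}$. After decreasing the constant c of Lemma 3 if necessary, $Q(\mathbf 0)>\alpha Q(f^*)$ holds with probability at least $1-2^{-cn}$.

Fix the algorithm's random choices, and list the moves it makes if every answer is **0** with energy r′. All weights are positive, so this list does not depend on X. Each listed move has a cut of cost r′, by tightness. In the event of Lemma 3, every cut representing another labeling costs more. By induction, the algorithm then follows the list and receives **0** every time.

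Both events hold with probability at least $1-2^{1-cn}$. Averaging over the random choices gives a single X with the required property. ∎

The order $2^{\Theta(n)}$ for the number of moves is best possible. A graph with one non-terminal vertex can compare the current labeling with any fixed labeling, so $h^n$ tight moves find the optimum.

## 7. Concluding Remarks

*Summary.* Within the limits of Theorem 3, corrected range moves have the best possible multiplicative bound among oblivious tight moves for every truncated linear metric with M > 1. In particular, no constant below 2+√2 holds for all M. For the truncated quadratic semi-metric with M ≥ 2, they are optimal up to an additive 5.

*Discussion.* The lower bound uses only the submodularity of cut functions on the lattice of finite cuts. Replacing *st*-MINCUT by general submodular minimization in Definition 1 therefore does not help.

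The theorem does not determine the LP integrality gap or the best bound achievable in polynomial time. Its instances have a complete neighborhood graph, and they are easy for an algorithm that reads the unary potentials. It shows what a better move making algorithm must change. The options include choosing moves or the initial labeling from the data, giving up tightness, approximating the unary potentials, and exploiting a special graph such as a grid. Whether approximate unary potentials alone can beat β(M) is left open.

## Appendix A. Proof of Theorem 1

The labels are 0, …, 4L. For each y in [L, 2L−1] ∪ [3L, 4L−1], create two variables $a_y,b_y$ joined with weight 1. There are no other neighbors. The *target* of this pair is the label 3L if y is in the first range, and the label L if y is in the second.

The unary potential of $a_y$ is zero at y and at the target. That of $b_y$ is zero at y+1 and at the target. All other unary potentials equal D = L + M/2. Since M > 2,

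$$L+1<D<L-1+M.$$

Placing every pair at its target gives energy 0. Start instead from $f(a_y)=y$ and $f(b_y)=y+1$, which has energy 2L.

Consider the move for an interval I. A pair whose target is outside I either stays unchanged or pays a unary cost D. In the second case its energy rises by at least D − 1 > L. If I contains neither target, the returned labeling is therefore f itself or is strictly worse.

Otherwise I contains exactly one target. Then I = [y−L+1, y] for some pair y whose own target is outside I. The pairs share only the source and sink, so the minimum cut optimizes each pair separately. By (4), leaving pair y unchanged is charged at least L−1+M. Giving both of its variables the label y is charged D, by KVT's Properties 5 and 7. Both charges omit the same additive constant.

Pair y therefore changes, and its energy rises by more than L. Only the L pairs whose target lies in I can improve, each by at most 1. The total energy strictly increases, and KVT's acceptance rule (their Equation 6) retains f. ∎

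## Appendix B. Proof of Lemma 1

In each move, every assignment of states costs at least Q(f) − G. Otherwise, by Property 1, the minimum cut would lower the energy by more than G.

Take an integer window J = [j, j+ℓ−1] that meets the label set, and use the move with l = max{j,0}. Give variable a the state $f^*(a)$ if $f^*(a)\in J$, and ∗ otherwise. Call a pair *touched* if at least one of its states is not ∗. Untouched pairs are charged exactly their current cost, so cancellation gives

$$\sum_{a:\,f^*(a)\in J}\theta_a(f(a))+\sum_{\text{touched}}w_{ab}\,\rho(f(a),f(b))\ \le\ \sum_{a:\,f^*(a)\in J}\theta_a(f^*(a))+\sum_{\text{touched}}w_{ab}\,g+G,$$

where g is evaluated at the assigned states.

Sum over the h+ℓ−1 ≤ hℓ windows and divide by ℓ. Each variable is counted ℓ times and each pair at least ℓ times, so the left side becomes at least Q(f).

On the right, consider a pair whose optimal labels differ by Δ. Exactly ℓ−Δ′ windows contain both labels, and each charges $\bar d(\Delta)$. In the windows containing only the larger label, its offset from j runs over 0, …, Δ′−1. In those containing only the smaller label, its offset runs over ℓ−Δ′, …, ℓ−1. Each of these 2Δ′ windows charges at most M plus γ times the offset, and the offsets sum to Δ′(ℓ−1). The total is at most $\ell C_\ell(\Delta)$. ∎

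## Appendix C. Proof of Lemma 2

The finite cuts are closed under union and intersection, and cut capacity is submodular on them. Setting one coordinate of (θ,w) to 1 and the others to 0 in (3) shows that each $g_{ab}(S)$ and each indicator $\mathbf 1[f_S(a)=i]$ is submodular.

Fix a, and let e(S) be the unit vector that indicates $f_S(a)$. Its coordinates are submodular and sum to 1, so all their submodular inequalities are equalities:

$$e(S)+e(S')=e(S\cap S')+e(S\cup S'). \tag{7}$$

By Birkhoff (1937), a nonempty family of subsets of an N-element set that is closed under union and intersection is isomorphic to the lattice of down-sets of a poset with at most N elements. Identify cuts with these down-sets. By (7), adding an element p to a down-set changes e by a vector $\delta_p$ that depends only on p.

Suppose p and p′ are incomparable and $\delta_p,\delta_{p'}\ne0$. Let B be the down-set of elements strictly below p or strictly below p′. Then

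$$e(B\cup\{p\})+e(B\cup\{p'\})=e(B)+e(B\cup\{p,p'\}).$$

In the coordinate $f_B(a)$, the left side is 0 and the right side is at least 1. This is impossible, so the elements with $\delta_p\ne0$ form a chain.

Let $\pi_a(S)$ be the number of these elements in S. It determines $f_S(a)$, and it maps intersections to minima and unions to maxima. Given cuts that attain two finite values of $\bar g_{ab}$, their intersection and union prove the submodular inequality for those two points. If either value is infinite, the inequality is trivial. The lower bound by ρ is inherited from $g_{ab}$. ∎

## Appendix D. Proof of Lemma 3

Call X *successful* if some move J has a finite cut S with $f_S\ne\mathbf 0$ and $\hat Q(S)\le r'$. Suppose that more than a $2^{-cn}$ fraction of all X are successful. From now on X is uniform among the successful assignments, and J and S are fixed functions of X.

**The form of a successful cut.** No variable can pay the unary cost r, so $f_S(a)\in\{0,z(X_a)\}$. If $X_a=X_b$, then $g_{ab}(S)\le\eta<1$, so a and b have the same label. Hence $f_S(a)=z_A(X_a)$ for all a, for a nonempty set A = A(X).

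Apply Lemma 2 to the move J. Comparing $\hat Q(S)$ with r′ gives

$$\binom n2^{-1}\sum_{a<b}W(X_a,X_b)\,\bar g_{ab}(\pi_a(S),\pi_b(S))\ \le\ \frac{r'}{n}\,\big|\{a:X_a\in A\}\big|. \tag{8}$$

**Conditioning.** Let $a_1,\dots,a_n$ be a uniform ordering of the variables, independent of X. Put $Y_j=(X_{a_j},\pi_{a_j}(S))$. Let $R_k$ consist of the ordering, J, A and $Y_1,\dots,Y_k$. We measure entropy in bits. Each $Y_j$ has entropy at most $\Lambda=c\sqrt n+\log_2(2m)$.

Write $H_k=H(Y_{k+1}\mid R_k)$. By the symmetry of the ordering,

$$I(Y_{k+1};Y_{k+2}\mid R_k)=H_k-H_{k+1}.$$

These terms telescope, so some 0 ≤ k ≤ √n makes this mutual information at most Λ/√n. For large n this is at most 4c. Fix this k, and write $R=R_k$, $a=a_{k+1}$ and $b=a_{k+2}$.

We have $H(X)\ge n\log_2m-cn$, H(J) ≤ cn and H(A) ≤ m. Therefore, for large n,

$$H(X\mid R)\ \ge\ n\log_2m-2cn-m-\sqrt n\,\Lambda\ \ge\ n(\log_2m-4c).$$

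Subadditivity and symmetry give $H(X\mid R)\le(n-k)H(X_a\mid R)$. Thus $H(X_a\mid R)\ge\log_2m-4c$, and the same holds for b.

**An independent model.** Draw R with its actual distribution. Independently for every x ∈ [m], draw $s_x$ from the law of $\pi_a(S)$ given R and $X_a=x$. Draw the states $t_x$ independently in the same way for b. If a conditioning event has probability zero, use any state. Finally draw x and y independently and uniformly from [m].

We compare the *model* triple $(R,(x,s_x),(y,t_y))$ with the *actual* triple $(R,Y_{k+1},Y_{k+2})$. The first arises from the second by three changes, each conditional on R: make the two entries independent, make the first class uniform, and make the second class uniform.

By the bounds above, each change has average relative entropy at most 4c. Pinsker's inequality bounds total variation distance by the square root of half the relative entropy. The two triples are therefore within total variation distance

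$$\delta=3\sqrt{2c}.$$

**Comparing costs.** Call a triple (R,(x,s),(y,t)) *invalid* if x = y and either $\bar g_{ab}(s,t)>\eta$ or one of the two states has a label other than $z_A(x)$. The actual triple is never invalid, so the model triple is invalid with probability at most δ. Each outcome with x = y has probability 1/m² in the model. By a union bound, the family $(s_x,t_x)_{x\in[m]}$ fails to be an A-selection with probability at most m²δ.

Define

$$\Phi(R,(x,s),(y,t))=\min\{W(x,y)\,\bar g_{ab}(s,t),\ rm^2\}-r'\,\mathbf 1[x\in A].$$

The pair (a,b) is uniform and independent of X. By (8), the actual mean of Φ is at most 0.

Inequality (6) remains true when each summand is capped at rm², since one capped summand already makes the average at least r. As |A| ≥ 1, the model mean of Φ is therefore at least (r−r′)/m − rm²δ.

The values of Φ lie in an interval of length at most 2rm², so the two means differ by at most 2rm²δ. Hence

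$$\frac{r-r'}{m}\ \le\ 3rm^2\delta\ =\ 9rm^2\sqrt{2c}.$$

This is false for sufficiently small c. ∎

## Appendix E. Proof of Lemma 4

Of the m pairs of cyclically consecutive classes, m−1 have distance 1 and one has distance at most M. Thus v(W) ≤ λ(m−1+M)/m + (1−λ) ≤ 1 + M/m.

Fix an A-selection with η = ε/m². We may assume that A is nonempty.

**Placing the classes on a line.** List the classes in nondecreasing order of $s_x$. Let $u_x$ be the sum of the distances ρ between the labels of consecutive classes in this list, from its start up to x. We claim that for all x and y:

1. $|u_x-u_y|\ge\rho(z_A(x),z_A(y))$.
2. Either $u_x=u_y$ or $|u_x-u_y|\ge1$.
3. $g(s_x,t_y)\ge|u_x-u_y|-m\eta$.

The first claim is the triangle inequality. The second holds because each increment is 0 or at least 1.

For the third, suppose $u_x<u_y$. Divide the list into maximal blocks of equal label. Choose classes $x=x_0,x_1,\dots,x_k=y$, one from each block between those of x and y inclusive. By Observation 1, both $s_{x_i}$ and $t_{x_i}$ increase with i. For i+1 < k, submodularity gives

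$$g(s_{x_i},t_y)+g(s_{x_{i+1}},t_{x_{i+1}})\ \ge\ g(s_{x_i},t_{x_{i+1}})+g(s_{x_{i+1}},t_y).$$

Applying this repeatedly,

$$g(s_x,t_y)\ \ge\ \sum_{i<k}g(s_{x_i},t_{x_{i+1}})-m\eta\ \ge\ u_y-u_x-m\eta.$$

The case $u_x>u_y$ follows by exchanging the two chains, and the case $u_x=u_y$ is trivial.

The average of W is at most 1. By claim 3, the left side of (6) is therefore at least (Ψ−ε)/m, where, with indices modulo m,

$$\Psi=\lambda\sum_x|u_x-u_{x+1}|+\frac{1-\lambda}{Mm}\sum_{x,y}|u_x-u_y|.$$

It remains to prove Ψ ≥ (β−ε)|A|. We may assume Ψ < β|A|. The constants in O(·) below depend only on M.

**Few classes move.** The values $u_x$ for x ∈ A are at least 1 apart, so

$$\sum_{x,y\in A}|u_x-u_y|\ \ge\ \frac{|A|^3-|A|}{3}.$$

With Ψ < β|A| this gives |A| = O(√m), and then $\sum_{x,y}|u_x-u_y|=O(m^{3/2})$. Some y thus has $\sum_x|u_x-u_y|=O(\sqrt m)$. By claim 2, all but O(√m) classes have the value $u_y$.

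Translate u so that this value is 0. For large m, some class with value 0 lies outside A. Claim 1 then gives $|u_x|\ge M$ for all x ∈ A. Counting only pairs in which one value is 0, we obtain

$$\Psi\ \ge\ \big(1-O(m^{-1/2})\big)\left[\lambda\sum_x|u_x-u_{x+1}|+\frac{2(1-\lambda)}{M}\sum_x|u_x|\right]. \tag{9}$$

**Every run costs as much as an interval.** On the cycle 1, …, m, consider the maximal runs on which u is nonzero and has constant sign. Splitting u into its positive and negative parts shows that $\sum_x|u_x-u_{x+1}|$ is at least the sum, over all runs, of twice the largest |u| in the run.

Suppose a run contains ℓ ≥ 1 classes of A. Their values of |u| are at least M and at least 1 apart. The largest is therefore at least M+ℓ−1, and their sum is at least ℓM + ℓ(ℓ−1)/2. The contribution of the run to the bracket in (9) is at least

$$2\lambda(M+\ell-1)+(1-\lambda)\Big(2\ell+\frac{\ell(\ell-1)}{M}\Big)=\ell\,\big(\lambda\sigma_\ell+(1-\lambda)\tau_\ell\big)\ \ge\ \beta\ell,$$

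by (2). Summing over runs gives $\Psi\ge(1-O(m^{-1/2}))\beta|A|$, which is at least (β−ε)|A| for large m. ∎

## Appendix F. Proof of Lemma 5

The value is at most (m−1+M)/m + M/m ≤ 1 + 2M/m. Fix an A-selection. It suffices to prove, with indices modulo m,

$$\sum_xg(s_x,t_{x+1})\ \ge\ \frac{M+q-1}{q}\,|A|. \tag{10}$$

Indeed, exchanging the chains gives the same bound for $\sum_xg(s_{x+1},t_x)$, and the two bounds together imply (6).

For each residue j modulo q, sort the classes x ≡ j by $s_x$. Let $y_{j,1},\dots,y_{j,m/q}$ be the resulting list of labels. Sorting by $t_x$ gives the same list: by Observation 1, each class in A has the same rank in both orders, and all other entries are 0.

By submodularity, exchanging the partners of two crossing pairs of states does not increase their total cost. Matching the states in sorted order is therefore cheapest, and

$$\sum_{x\equiv j}g(s_x,t_{x+1})\ \ge\ \sum_k\rho(y_{j,k},y_{j+1,k}).$$

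After summing over j, the right side is the total cost of the closed walks $y_{0,k},y_{1,k},\dots,y_{q-1,k},y_{0,k}$, one for each k. At least |A|/q of these walks contain a nonzero label. Each such walk falls into one of two cases.

*Case I: the walk also contains 0.* It has at least two steps of cost M. Since M ≥ 2, we have M ≥ ⌈√M⌉ = q−1, so its cost is at least M+q−1.

*Case II: the walk avoids 0.* Each of its q steps is congruent to 1 modulo q, and so costs at least 1. The steps sum to zero, so one of them is at most 1−q. That step costs M, because (q−1)² ≥ M. The total is again at least M+q−1.

This proves (10). ∎
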